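# Sampling Limits for Leader-Following Consensus of Unstable Linear Multi-Agent Systems via Linear Control With and Without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how slowly identical, stabilizable, exponentially unstable linear agents may sample and still follow a leader. One control law must serve all static digraphs whose normalized follower adjacency matrix has spectral radius at most $\rho<1$. It may be any linear law that acts on the sampled weighted relative state and is periodic under periodic sampling, so memory and generalized holds are allowed. First, if the agents read a common clock, the supremum of the admissible sampling intervals is $\ln(1/\rho)/\alpha$, where $\alpha$ is the largest real part of an agent eigenvalue. Second, if their clocks have unknown offsets, this supremum is asymptotic to $\ln(1/\rho)/\eta$ as $\rho\to1$. The constant $\eta$ depends only on the unstable part of the agent and on the number $m$ of independent inputs. If the unstable part is cyclic and has trace $h$, then $\eta=\max\{\alpha,h/m\}$. Hence the factor lost without a common clock can be arbitrarily large.

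## I. Introduction

Consensus is the basic task in the cooperative control of multi-agent systems: each agent sees only its neighbors, and yet all agents have to approach one trajectory [1], [2]. In the leader-following version, that trajectory is generated by a leader system. With continuous measurements, this version is well understood for general linear agents on static networks [3]. It has recently been solved for a class of exponentially unstable agents on jointly connected networks [4].

Digital agents measure only at sampling instants, and each of them has its own clock. Asynchronous sampling was treated for single integrators in [5], for double integrators in [6], for general linear agents on undirected graphs in [7], and for a class of nonlinear agents in [8]. Liu and Huang [9] stated an explicit sampling bound for general linear agents that sample asynchronously on directed graphs. In the update [10], they pointed out that their argument needs synchronous sampling, and they noted that the bound may be conservative. The conditions in [7]–[10] are only sufficient.

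Necessary conditions are known for synchronous discrete-time networks. For single-input agents with time-invariant laws, [11]–[13] compare the product of the unstable eigenvalues of an agent with a spectral quantity of the graph. On the other hand, periodic controllers and generalized holds can remove restrictions of this type for a single plant [14], [15]. Two questions therefore remain after [10]. How long can the sampling intervals be when the form of the control law is free? Is synchrony merely convenient for the proof, or does it change the answer?

In this paper, we address both questions for stabilizable agents with an eigenvalue in the open right half-plane and with any number of inputs. In the spirit of [10, Remark 4.2], the law may not depend on the graph. It has to work on every static digraph whose normalized follower adjacency matrix has spectral radius at most $\rho$. We optimize over all linear laws that are the same for every follower, use only samples of the weighted relative state, and are periodic when the sampling is periodic.

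The results are as follows. First, with a common clock, the sampling limit is exactly $\ln(1/\rho)/\alpha$, whether or not the agents sample at the same instants. Second, without a common clock, the limit is $(1+o(1))\ln(1/\rho)/\eta$ as $\rho\to1$, with $\eta$ defined in (6). The impossibility part needs only equal sampling periods with unknown offsets, while the matching law tolerates independent aperiodic sampling. Third, $\eta=\max\{\alpha,h/m\}$ whenever the unstable part of the agent is cyclic, where $h$ is the sum of the unstable eigenvalues. For such agents, a common clock is asymptotically dispensable if and only if $m\ge h/\alpha$.

**Notation:** $|\cdot|$ is the Euclidean norm or the induced matrix norm, $r(\cdot)$ is the spectral radius, and $X^*$ is the conjugate transpose of $X$. A square matrix is *cyclic* if each of its eigenvalues has geometric multiplicity one. $RH_\infty$ is the ring of proper real-rational functions without poles in the closed right half-plane. A square matrix over $RH_\infty$ is a *unit* if its inverse is also over $RH_\infty$. The letter $c$ stands for positive constants that may change from line to line.

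## II. Preliminaries and Problem Formulation

The followers and the leader are
$$\dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,\qquad \dot x_0=Ax_0, \tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Follower $i$ gives the weight $w_{ij}\ge0$ to agent $j\in\{0,\dots,N\}$, where $w_{ii}=0$ and $\sum_{j=0}^Nw_{ij}=1$. Its only measurement is
$$e_i=\sum_{j=0}^Nw_{ij}(x_j-x_i). \tag{2}$$

Let $W=[w_{ij}]_{i,j=1}^N$. Every follower is reachable from the leader if and only if $r(W)<1$. For $0<\rho<1$, let $\mathbb G_\rho$ be the set of all such digraphs, of any size, with $r(W)\le\rho$. Values of $\rho$ near one arise in large networks. For example, a directed ring in which one follower gives the weight $1/2$ to the leader has $r(W)=2^{-1/N}$.

The vector $e=\mathrm{col}(e_1,\dots,e_N)$ is obtained from the tracking errors $x_i-x_0$ by the invertible matrix $(W-I)\otimes I_n$. It satisfies
$$\dot e_i=Ae_i+B(v_i-u_i),\qquad v_i=\sum_{j=1}^Nw_{ij}u_j. \tag{3}$$

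The clock of follower $i$ shows the time $t-\theta_i$. The follower samples when this reading belongs to its schedule $S_i$. A schedule is a locally finite subset of $\mathbb R$, unbounded in both directions, whose consecutive points are at most $T$ apart. Denote the resulting sampling instants by $t_k^i$, $k\in\mathbb Z$. The network is started at a time $t_*$, and the control law is
$$u_i(t)=\sum_{k:\ t_*\le t_k^i\le t}F(t-\theta_i,\ t_k^i-\theta_i;\ S_i)\,e_i(t_k^i). \tag{4}$$
Here $F(\tau,\tau';S)\in\mathbb R^{m\times n}$ is measurable and locally bounded in $\tau$, and depends on $S$ only through $S\cap(-\infty,\tau]$. We require that, for some positive integer multiple $L$ of $T$,
$$F(\tau+L,\tau'+L;T\mathbb Z)=F(\tau,\tau';T\mathbb Z). \tag{5}$$

**Remark 2.1:** A static gain with a zero-order hold, as in [10], has the form (4)–(5). So does a linear dynamic controller of any order, started at rest, whose matrices depend on the time since the last sample, on past sampling intervals, or on the clock reading modulo $L$.

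**Problem 2.1:** Given $\rho$ and $T$, find a law (4)–(5) under which $x_i-x_0$ and $u_i$ tend to zero exponentially, for every graph in $\mathbb G_\rho$, all schedules, all admissible offsets, every $t_*$, and all initial states. The rate and the constant may depend on all these data.

In the *common clock case*, the admissible offsets are $\theta_i=0$. In the *independent clock case*, they are arbitrary real numbers. Let $T_c(\rho)$ and $T_a(\rho)$, respectively, be the suprema of those $T$ for which Problem 2.1 is solvable. The following two assumptions are in force throughout.

**Assumption 2.1:** $(A,B)$ is stabilizable and $\operatorname{rank}B=m$.

**Assumption 2.2:** $A$ has an eigenvalue with positive real part.

Choose coordinates in which $A=\mathrm{diag}(A_+,A_-)$ and $B=\mathrm{col}(B_+,B_-)$, where $A_+\in\mathbb R^{n_+\times n_+}$ carries exactly the eigenvalues with positive real part. Then $(A_+,B_+)$ is controllable. Let $\alpha$ be the largest real part of these eigenvalues, and let $h=\operatorname{tr}A_+$.

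Let $\mathcal A$ be the set of real matrices $\hat A$ similar to $A_+$ for which $\hat A+\hat A^\top$ is positive semidefinite and has rank at most $m$. Define
$$\eta=\inf_{\hat A\in\mathcal A}\ \lambda_{\max}\Big(\frac{\hat A+\hat A^\top}{2}\Big). \tag{6}$$

**Remark 2.2:** Suppose $\hat B\in\mathbb R^{n_+\times m}$ and $(A_+,\hat B)$ is controllable. Then
$$Y=\int_0^\infty \mathrm e^{-A_+t}\hat B\hat B^\top \mathrm e^{-A_+^\top t}dt \tag{7}$$
is positive definite and satisfies $A_+Y+YA_+^\top=\hat B\hat B^\top$. Hence $Y^{-1/2}A_+Y^{1/2}\in\mathcal A$. Taking $\hat B=B_+$ shows that $\mathcal A$ is nonempty.

## III. Some Technical Lemmas

This section contains four lemmas. The first evaluates $\eta$, the second supplies the filters of our control law, and the last two are used in the impossibility proofs.

**Lemma 3.1:**

(i) $\max\{\alpha,h/m\}\le\eta\le h$.

(ii) If $A_+$ is cyclic, then $\eta=\max\{\alpha,h/m\}$.

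(iii) Let $c_0=(2h^2-\operatorname{tr}A_+^2)^{1/2}$. For $\hat A\in\mathcal A$ and $0\le d\le1/c_0$,
$$\ln|\mathrm e^{\hat Ad}|\ge\eta d\,(1-c_0^2d^2/3).$$

*Proof:* Write $S=(\hat A+\hat A^\top)/2$.

(i) The matrix $S$ is positive semidefinite with trace $h$ and rank at most $m$, so $h/m\le\lambda_{\max}(S)\le h$. If $\hat A\xi=\lambda\xi$ and $|\xi|=1$, then $\operatorname{Re}\lambda=\xi^*S\xi$. Hence $\lambda_{\max}(S)\ge\alpha$.

(ii) By (i), we may assume $m\ge2$. Let $\eta_0=\max\{\alpha,h/m\}$. List the real parts of the eigenvalues of $A_+$ as $a_1,\dots,a_{n_+}$, keeping conjugate pairs adjacent. Since $0<a_j\le\eta_0$, this list is majorized by a vector
$$(\eta_0,\dots,\eta_0,\eta_1,0,\dots,0),\qquad 0<\eta_1\le\eta_0,$$
with $\lceil h/\eta_0\rceil\le\min\{m,n_+\}$ nonzero entries. By Horn's theorem [16], some real symmetric matrix has this vector as its spectrum and $(a_j)$ as its diagonal. It is the Gram matrix of vectors $b_j^0\in\mathbb R^m$ with $|b_j^0|^2=a_j$.

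For any family $b=(b_j)$ in $\mathbb R^m$ with $|b_j|^2=a_j$, define a block upper triangular matrix $\hat A(b)$ whose symmetric part is the Gram matrix of $b$. Its diagonal block is $a_j$ for a real eigenvalue. For a pair $a_j\pm\mathrm i\omega$, it is
$$\begin{bmatrix}a_j&\sigma+\sqrt{\sigma^2+\omega^2}\\ \sigma-\sqrt{\sigma^2+\omega^2}&a_j\end{bmatrix},\qquad \sigma=b_j^\top b_{j+1}.$$
Then $\hat A(b)$ has the characteristic polynomial of $A_+$. It therefore belongs to $\mathcal A$ whenever it is cyclic.

If all $b_j$ are parallel, then $\hat A(b)$ is cyclic. Indeed, $S$ then has rank one, so an eigenspace of dimension at least two would contain a unit vector $\xi$ with $\operatorname{Re}\lambda=\xi^*S\xi=0$.

Cyclicity means that the Gram determinant of $I,\hat A(b),\dots,\hat A(b)^{n_+-1}$ is nonzero. This determinant is real analytic on a product of spheres, which is connected because $m\ge2$. Thus $\hat A(b)$ is cyclic for a dense set of $b$. Letting $b\to b^0$ gives $\eta\le\eta_0$.

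(iii) In the Frobenius norm,
$$|\hat A|_F^2=2|S|_F^2-\operatorname{tr}\hat A^2\le c_0^2.$$
Let $\xi$ be a unit eigenvector of $S$ for $\lambda_{\max}(S)$, and let $x(t)=\mathrm e^{\hat At}\xi$. The unit vector $x/|x|$ moves with speed at most $c_0$, so its angle with $\xi$ is at most $c_0t$. For $t\le1/c_0$,
$$\frac{d}{dt}\ln|x|=\frac{x^\top Sx}{|x|^2}\ge\eta\cos^2(c_0t)\ge\eta(1-c_0^2t^2).$$
Integration gives the claim. $\square$

**Lemma 3.2:** Let $\eta'>\eta$. There are filters $D\in RH_\infty^{m\times m}$ and $C\in RH_\infty^{m\times n}$ with the following property. Realize them with Hurwitz state matrices, and let $(\bar A,\bar B,\bar C)$ be the resulting realization of the series connection $C(s)(sI-A)^{-1}BD(s)$. Then, for some $\bar P>0$,
$$\bar C\bar B=I,\qquad \bar P\bar B=\bar C^\top,\qquad \bar P\bar A+\bar A^\top\bar P<2\eta'\bar C^\top\bar C. \tag{8}$$

*Proof:* First, we obtain (8) with a different input matrix and no filters. Choose coordinates in which $A_+\in\mathcal A$ and
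$$A_++A_+^\top=\hat B_+\hat B_+^\top<2\eta'I,\qquad \hat B_+\in\mathbb R^{n_+\times m}.$$
Put $\hat B=\mathrm{col}(\hat B_+,B_-)$ and $P_0=\mathrm{diag}(I,0)$. Since $A_+-\hat B_+\hat B_+^\top=-A_+^\top$ is Hurwitz, the Hautus test shows that $(A,\hat B)$ is stabilizable. The eigenvalues of $A_c=A-\hat B\hat B^\top P_0$ are those of $-A_+^\top$ and $A_-$, so they have nonpositive real parts.

Under these two conditions, the low-gain lemma [17] states that the positive definite solution of
$$Y_\epsilon A_c+A_c^\top Y_\epsilon-Y_\epsilon\hat B\hat B^\top Y_\epsilon+\epsilon I=0$$
tends to zero as $\epsilon\downarrow0$. For small $\epsilon$, the matrix $P=P_0+Y_\epsilon>0$ therefore satisfies
$$PA+A^\top P<P\hat B\hat B^\top P,\qquad Q:=\hat B^\top P\hat B<2\eta'I.$$
Both inequalities are strict, so we may perturb $\hat B$ to have rank $m$. With $B_1=\hat BQ^{-1/2}$ and $C_1=B_1^\top P$, the matrices $(A,B_1,C_1,P)$ satisfy (8).

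Let $A_1=A-\eta'B_1C_1$, so that $PA_1+A_1^\top P<0$. Put $X=(sI-A_1)^{-1}B_1$ and $Z=C_1X$. For $\operatorname{Re}s\ge0$,
$$Z+Z^*=X^*(2P\operatorname{Re}s-PA_1-A_1^\top P)X.$$
The right side is positive definite and is at least $\epsilon_1Z^*Z$ for a fixed $\epsilon_1>0$. Thus $Z(s)$ is nonsingular and
$$Z^{-1}+(Z^{-1})^*\ge\epsilon_1I,\qquad \operatorname{Re}s\ge0. \tag{9}$$

Second, we reproduce the transfer function $C_1(sI-A)^{-1}B_1$ with the true matrix $B$. Choose $K$ such that $A-BK$ is Hurwitz, and put
$$\Theta=I-K(sI-A+BK)^{-1}B,\qquad \Theta_1=I-\eta'Z.$$
Then
$$(sI-A)^{-1}B=(sI-A+BK)^{-1}B\Theta^{-1},\qquad C_1(sI-A)^{-1}B_1=Z\Theta_1^{-1}.$$
Both diagonal blocks of
$$\begin{bmatrix}(sI-A+BK)/(s+1)&B/(s+1)\\K&I_m\end{bmatrix}$$
are units. The two Schur complements show that $\mathrm{diag}(I_n,\Theta)$ is equivalent over $RH_\infty$ to $\mathrm{diag}((sI-A)/(s+1),I_m)$. The same holds for $\Theta_1$, with $(B_1,\eta'C_1)$ in place of $(B,K)$.

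The ring $RH_\infty$ is a principal ideal domain [18], so $\Theta$ and $\Theta_1$ have the same Smith form. Hence $\Theta=D\Theta_1E$ for some units $D$ and $E$. Define
$$C(s)=Z(s)E(s)(B^\top B)^{-1}B^\top(sI-A+BK).$$
This filter is stable, and it is proper because $Z$ is strictly proper. Moreover,
$$C(sI-A)^{-1}BD=ZE\Theta^{-1}D=Z\Theta_1^{-1}=C_1(sI-A)^{-1}B_1.$$

Third, we construct $\bar P$. Equality of the transfer functions gives $\bar C\bar B=I$. It also shows that $\bar A_1=\bar A-\eta'\bar B\bar C$ satisfies
$$\bar C(sI-\bar A_1)^{-1}\bar B=Z,\qquad \frac{\det(sI-\bar A_1)}{\det(sI-\bar A)}=\frac{\det(sI-A_1)}{\det(sI-A)}.$$
The spectrum of $\bar A$ consists of that of $A$ and the filter eigenvalues, so $\bar A_1$ is Hurwitz.

Since $\bar C\bar B=I$, there are coordinates $(\zeta,y)$ in which the series connection, with input $\psi$ and output $y$, reads
$$\dot\zeta=A_0\zeta+B_0y,\qquad \dot y=C_0\zeta+D_0y+\psi.$$
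The identity $\det(sI-A_0)=\det(sI-\bar A_1)\det Z(s)$ shows that $A_0$ is Hurwitz. Also,
$$Z^{-1}=(s+\eta')I-D_0-C_0(sI-A_0)^{-1}B_0.$$
We now apply the strict Kalman–Yakubovich–Popov lemma [19], which does not require controllability. It converts (9) on the imaginary axis into a symmetric matrix $P_2$ such that
$$2\zeta^\top P_2(A_0\zeta+B_0y)+2y^\top(C_0\zeta+D_0y)<2\eta'|y|^2$$
for all $(\zeta,y)\ne0$. Setting $y=0$ shows that $P_2>0$. Then $\bar P=\mathrm{diag}(P_2,I)$ satisfies (8). $\square$

**Lemma 3.3:** Let $g:[0,\infty)\to\mathbb R^{m\times m}$ be integrable and vanish on $[0,d)$, and let $G$ be its Laplace transform. Suppose that
$$\int_0^\infty\mathrm e^{-A_+t}B_+g(t)\,dt=B_+ \tag{10}$$
and that $r(G(\mathrm i\omega))<\gamma$ for all real $\omega$. Then $|\mathrm e^{\hat Ad}|\le\gamma$ for some $\hat A\in\mathcal A$.

*Proof:* The function $G$ is continuous on the imaginary axis and vanishes at infinity. Hence $X=\sum_{k\ge0}\gamma^{-2k}(G^*)^kG^k$ is continuous on the compactified axis. It satisfies
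$$X\ge I,\qquad X(-\mathrm i\omega)=\overline{X(\mathrm i\omega)},\qquad \gamma^2X-G^*XG=\gamma^2I.$$
Approximate $X$ uniformly by a Fejér mean in the variable $(1-s)/(1+s)$, and take a spectral factorization $\Delta^*\Delta$ of this mean. For a close enough approximation, we obtain a unit $\Delta$ such that $\hat G=\Delta G\Delta^{-1}$ has norm at most $\gamma$ on the axis. The impulse response $\hat g$ of $\hat G$ is integrable and vanishes on $[0,d)$.

For a transfer function $H$ whose impulse response is a finite measure $\mu_H$ on $[0,\infty)$, write $B'\circ H=\int\mathrm e^{-A_+t}B'\mu_H(dt)$. Then $(B'\circ H)\circ H'=B'\circ(HH')$.

Put $\hat B=B_+\circ\Delta^{-1}$. By (10), $\hat B\circ\hat G=\hat B$. Since $B_+=\hat B\circ\Delta$, the controllable subspace of $(A_+,\hat B)$ contains the range of $B_+$, so this pair is controllable. Define $Y$ by (7).

For $\xi\in\mathbb R^{n_+}$, the row vector $f(t)=\xi^\top\mathrm e^{-A_+t}\hat B$ satisfies
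$$f(t)=\int_d^\infty f(t+\tau)\hat g(\tau)\,d\tau .$$
For $t\ge-d$, the right side uses only the values of $f$ on $[0,\infty)$. Parseval's identity therefore gives $\int_{-d}^\infty|f|^2\le\gamma^2\int_0^\infty|f|^2$. Since $\xi$ is arbitrary,
$$\mathrm e^{A_+d}Y\mathrm e^{A_+^\top d}\le\gamma^2Y.$$
Thus $\hat A=Y^{-1/2}A_+Y^{1/2}$ has the required property. $\square$

The last lemma needs some notation. Fix a law that solves Problem 2.1 in the common clock case, and let every schedule be $T\mathbb Z$.

Consider a single follower attached only to the leader, with offset zero. Let $\kappa(t,\tau)b$ be its input when it is started at time $\tau$ with $e(\tau)=Bb$. By superposition, a follower (3) with offset zero and $e_i(t_*)=Bb$ produces, in any network,
$$u_i(t)=\kappa(t,t_*)b+\int_{t_*}^t\kappa(t,\tau)v_i(\tau)\,d\tau. \tag{11}$$

Let $\tau^+$ be the first point of $T\mathbb Z$ not less than $\tau$. The kernel $\kappa$ vanishes for $t<\tau^+$, and for some $\epsilon>0$,
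$$\begin{gathered}\kappa(t+L,\tau+L)=\kappa(t,\tau),\qquad |\kappa(t,\tau)|\le c\,\mathrm e^{-\epsilon(t-\tau)},\\ \int_\tau^\infty\mathrm e^{-A_+t}B_+\kappa(t,\tau)\,dt=\mathrm e^{-A_+\tau}B_+ .\end{gathered} \tag{12}$$
The bound is uniform in $\tau$ for the following reason. From $\tau^+$ on, the solution coincides with one started at $\tau^+$. There are only finitely many such starting times modulo $L$, and solutions depend linearly on the initial state. The last identity follows from the variation of constants formula and $e(t)\to0$.

Let $(\mathcal Kv)(t)=\int_{-\infty}^t\kappa(t,\tau)v(\tau)d\tau$, and let $\kappa_\nu$ be the kernel of $\mathcal K^\nu$. Then $\kappa_\nu$ also satisfies (12), with other constants. By induction, it vanishes for $t<\tau^++(\nu-1)T$, because a signal $v$ that vanishes up to a sampling instant has no effect before the next one. Therefore
$$g_\nu(t)=\frac1L\int_0^L\kappa_\nu(\tau+t,\tau)\,d\tau \tag{13}$$
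is integrable, vanishes on $[0,(\nu-1)T)$, and satisfies (10). Let $G_\nu$ be its Laplace transform.

For $\operatorname{Re}s>0$, define an operator on $L^2(\mathbb R/L\mathbb Z;\mathbb C^m)$ by
$$\mathcal K(s)f=\mathrm e^{-s\,\cdot}\,\mathcal K(\mathrm e^{s\,\cdot}f).$$
By (12), it has a bounded kernel. It is thus a Hilbert–Schmidt operator whose range consists of bounded functions, and it is norm continuous in $s$. In the Fourier decomposition into the subspaces $\mathrm e^{2\pi\mathrm ikt/L}\mathbb C^m$, direct integration gives the diagonal blocks
$$[\mathcal K(s)^\nu]_{kk}=G_\nu(s+2\pi\mathrm ik/L). \tag{14}$$
Finally, with $(\mathcal S_\theta f)(t)=f(t-\theta)$, put
$$\mathcal K_{\nu,M}(s)=\frac1M\sum_{j=0}^{M-1}\mathcal S_{jL/M}\,\mathcal K(s)^\nu\,\mathcal S_{-jL/M}.$$

**Lemma 3.4:** Let $\nu\ge2$ and $M\ge1$. Suppose the law meets the requirement of Problem 2.1 whenever all schedules are $T\mathbb Z$ and all offsets belong to $\{jL/M:0\le j<M\}$. Then $r(\mathcal K_{\nu,M}(s))\le\rho^{-\nu}$ for $\operatorname{Re}s>0$.

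*Proof:* Otherwise, by compactness, $\mathcal K_{\nu,M}(s)f=\mu f$ for some bounded $f\ne0$ and some $|\mu|>\rho^{-\nu}$. For a large integer $J$, the point $\rho^{-\nu}/\mu$ lies in the convex hull of the powers of $\varpi=\mathrm e^{2\pi\mathrm i/J}$. Thus
$$\mu\rho^\nu\sum_{q\in\mathbb Z_J}p_q\varpi^q=1,\qquad p_q\ge0,\qquad \sum_qp_q=1. \tag{15}$$

Construct a network with followers $(l,j,q)$, where $1\le l\le\nu$, $0\le j<M$ and $q\in\mathbb Z_J$, as follows.

- Follower $(l,j,q)$ has the offset $jL/M$ and gives the weight $1-\rho$ to the leader.
- If $l\ge2$, it gives the weight $\rho$ to $(l-1,j,q)$.
- If $l=1$, it gives the weight $\rho p_{q'}/M$ to $(\nu,j',q+q')$, for all $j'$ and $q'$.

All row sums of $W$ equal $\rho$, so this graph belongs to $\mathbb G_\rho$.

Let $\mathcal K_j=\mathcal S_{jL/M}\mathcal K\mathcal S_{-jL/M}$ and $\phi(t)=\mathrm e^{st}f(t)$. On the whole real line, define
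$$u_{(l,j,q)}=\varpi^q\rho^{l-1}\mathcal K_j^l\phi,\qquad v=(W\otimes I_m)u.$$
Then $v_{(l,j,q)}=\varpi^q\rho^{l-1}\mathcal K_j^{l-1}\phi$. This is immediate for $l\ge2$, and for $l=1$ it follows from the eigenvalue equation and (15). Hence $u_{(l,j,q)}=\mathcal K_jv_{(l,j,q)}$. In compact form,
$$u=\mathcal Nu,\qquad \mathcal N=\mathrm{diag}(\mathcal K_j)(W\otimes I_m),$$
where $u\ne0$ and $|u(t)|\le c\,\mathrm e^{t\operatorname{Re}s}$.

Let $R(t,\tau)$ be the resolvent kernel of the Volterra kernel of $\mathcal N$. The corresponding operator satisfies, at the level of kernels,
$$\mathcal R=\mathcal N+\mathcal N\mathcal R=\mathcal N+\mathcal R\mathcal N.$$
By (11) and the first identity, $R(\cdot,\tau)b$ is the input of the network started at $\tau$ with $e(\tau)=(W\otimes B)b$. This input decays by hypothesis. The network is $L$-periodic and has finitely many sampling instants per period, so the argument used for (12) shows that $R$ is uniformly bounded.

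Because $\operatorname{Re}s>0$, the integrals defining $\mathcal Ru$ and $\mathcal R\mathcal Nu$ converge absolutely. By Fubini's theorem,
$$\mathcal Ru=\mathcal R\mathcal Nu=\mathcal Ru-\mathcal Nu.$$
Thus $u=\mathcal Nu=0$, a contradiction. $\square$

## IV. Common Clock Case

When the followers agree on the time, only the fastest unstable mode restricts the sampling.

**Theorem 4.1:** Under Assumptions 2.1 and 2.2, Problem 2.1 in the common clock case is solvable if $\rho\,\mathrm e^{\alpha T}<1$ and is unsolvable if $\rho\,\mathrm e^{\alpha T}>1$. Hence
$$T_c(\rho)=\frac{\ln(1/\rho)}{\alpha}.$$

*Proof:* First, let $\rho\,\mathrm e^{\alpha T}<1$. Choose a rational multiple $\ell>T$ of $T$ with $\rho\,\mathrm e^{\alpha\ell}<1$. Let $\Pi$ be the spectral projection of $A$ for the closed right half-plane. Its range lies in the controllable subspace, so there is a bounded function $U$ with
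$$\int_T^\ell\mathrm e^{-A\tau}BU(\tau)\,d\tau=\Pi.$$

For each integer $j$, let every follower apply $u_i=0$ on $[j\ell,j\ell+T]$. Follower $i$ has a sample in this interval, and from the first such sample it computes
$$e_i(j\ell)=\mathrm e^{-A(t_k^i-j\ell)}e_i(t_k^i).$$
On $(j\ell+T,(j+1)\ell)$, it applies $u_i(t)=U(t-j\ell)e_i(j\ell)$. This law satisfies (4) and (5). For $j\ell\ge t_*$, (3) gives
$$e((j+1)\ell)=\big(W\otimes\mathrm e^{A\ell}\Pi+I\otimes\mathrm e^{A\ell}(I-\Pi)\big)e(j\ell).$$
This matrix has spectral radius less than one, so $e$ and $u$ decay exponentially.

Second, suppose that some law solves the problem. Lemma 3.4 with $\nu=2$ and $M=1$ gives $r(\mathcal K(s))\le1/\rho$ for $\operatorname{Re}s>0$. Fix $\gamma>1/\rho$ and $0<\sigma<\alpha$. The resolvent $(\mu I-\mathcal K(\sigma+\mathrm i\omega))^{-1}$ is bounded on the compact set $|\mu|=\gamma$, $|\omega|\le\pi/L$. Cauchy's formula and (14) then give
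$$|G_\nu(\sigma+\mathrm i\omega)|\le c\gamma^\nu\quad\text{for all real }\omega,$$
with $c$ independent of $\nu$.

Let $\xi^*A_+=\lambda\xi^*$, where $\xi\ne0$ and $\operatorname{Re}\lambda=\alpha$. By (10), $\xi^*B_+G_\nu(\lambda)=\xi^*B_+\ne0$, so $|G_\nu(\lambda)|\ge1$. The function $\mathrm e^{s(\nu-1)T}G_\nu(s)$ is bounded and analytic on $\operatorname{Re}s\ge\sigma$. By the maximum principle,
$$\mathrm e^{\alpha(\nu-1)T}\le c\,\gamma^\nu\mathrm e^{\sigma(\nu-1)T}.$$
Taking $\nu$th roots and letting $\nu\to\infty$ gives $\mathrm e^{(\alpha-\sigma)T}\le\gamma$. Letting $\sigma\downarrow0$ and $\gamma\downarrow1/\rho$ yields $\rho\,\mathrm e^{\alpha T}\le1$. $\square$

**Remark 4.1:** The first half of the proof adapts the generalized hold of [15], which makes an agent fully actuated over one period. The second half uses only synchronous periodic sampling. So, given a common clock, sampling at different instants costs nothing.

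## V. Independent Clock Case

The law of Section IV requires all followers to pause together. We begin by showing what no law can do when the offsets are unknown.

**Theorem 5.1:** Under Assumptions 2.1 and 2.2, suppose a law (4)–(5) meets the requirement of Problem 2.1 for arbitrary offsets, at least when every schedule is $T\mathbb Z$. Then
$$\inf_{\hat A\in\mathcal A}\big|\mathrm e^{\hat A(\nu-1)T}\big|\le\rho^{-\nu}\quad\text{for every integer }\nu\ge2. \tag{16}$$
In particular, if $c_0T<1$, then
$$\eta T\Big(1-\tfrac43(c_0T)^{2/3}\Big)\le\ln(1/\rho). \tag{17}$$

*Proof:* The constructions (11)–(14) use only the schedule $T\mathbb Z$, so they apply. Fix $\nu$ and $s$ with $\operatorname{Re}s>0$.

The average defining $\mathcal K_{\nu,M}(s)$ keeps the Fourier block $(k,k')$ of $\mathcal K(s)^\nu$ if $M$ divides $k-k'$, and deletes it otherwise. As $M\to\infty$, it therefore converges in the Hilbert–Schmidt norm to the block diagonal operator with the blocks (14). Every nonzero eigenvalue of a compact operator is a limit of eigenvalues of compact operators converging to it in norm [20]. Hence Lemma 3.4 gives $r(G_\nu(s))\le\rho^{-\nu}$. By continuity, this also holds on the imaginary axis.

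Apply Lemma 3.3 to $g_\nu$, with $d=(\nu-1)T$ and any $\gamma>\rho^{-\nu}$. This proves (16).

Now let $x=(c_0T)^{2/3}<1$ and $\nu=\lceil1/x\rceil$. Then $\nu\ge2$, $1/\nu\le x$ and $c_0^2d^2\le x$. By (16) and Lemma 3.1(iii),
$$\ln(1/\rho)\ge\eta T(1-1/\nu)(1-x/3)\ge\eta T(1-4x/3).\qquad\square$$

Next, we design a law that attains the constant $\eta$. Given $\bar\eta>\eta$, choose $\eta'>\eta$ and $\delta>0$ with $\eta'(1+\delta)^2=\bar\eta$, and put $T_\delta=(1+\delta)T$. Take the filters $D(s)$ and $C(s)=C_\infty+C_f(sI-A_f)^{-1}B_f$ from Lemma 3.2. For $t\in[t_k^i,t_{k+1}^i)$, let
$$\begin{aligned}\dot z_i(t)&=A_fz_i(t)+B_fe_i(t_k^i),\\ \hat u_i(t)&=T_\delta^{-1}\big(C_\infty e_i(t_k^i)+C_fz_i(t_k^i)\big),\\ u_i&=D(s)\hat u_i.\end{aligned} \tag{18}$$
The filters start at rest, and the held values are zero before the first sample. This law satisfies (4) and (5) with $L=T$.

**Theorem 5.2:** Under Assumptions 2.1 and 2.2, for each $\bar\eta>\eta$ there is a $T_0>0$, independent of $\rho$, such that (18) solves Problem 2.1 in the independent clock case whenever
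$$T\le T_0,\qquad 2\bar\eta T<1-\rho^2.$$

*Proof:* Let $q_i$ be the state of the filter $D$ of follower $i$. Define
$$\chi_i=\mathrm{col}\Big(\sum_{j=1}^Nw_{ij}q_j-q_i,\ e_i,\ z_i\Big),\qquad \hat v_i=\sum_{j=1}^Nw_{ij}\hat u_j,$$
and set $\chi_i=0$ before $t_*$. On $[t_k^i,t_{k+1}^i)$, put $\tilde\chi_i=\chi_i-\chi_i(t_k^i)$. For $t\ge t_*$,
$$\dot\chi_i=\bar A\chi_i+\bar B(\hat v_i-\hat u_i)-\bar E\tilde\chi_i,\qquad T_\delta\hat u_i=\bar C\chi_i(t_k^i), \tag{19}$$
where $\bar E\,\mathrm{col}(q,e,z)=\mathrm{col}(0,0,B_fe)$.

First, consider one follower on one sampling interval with $t_k\ge t_*$, and drop the index $i$. Fix $t\in[t_k,t_{k+1}]$, and let $\|\cdot\|$ be the norm of $L^2(t_k,t)$. Write
$$\psi=\hat v-\hat u,\qquad y=\bar C\chi,\qquad V=\chi^\top\bar P\chi.$$
In this step, the constants do not depend on $T$, the graph, or the clocks.

Since $\|\tilde\chi\|\le T\|\dot\chi\|$, (19) gives, for small $T$,
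$$\|\tilde\chi\|\le cT(\|\chi\|+\|\psi\|). \tag{20}$$
By (8), there is an $\epsilon>0$ such that
$$\dot V\le-2\epsilon|\chi|^2+2\eta'|y|^2+2y^\top\psi+c|\chi||\tilde\chi|. \tag{21}$$
Since $y=T_\delta\hat u+\bar C\tilde\chi$,
$$\|y\|^2\le(1+\delta)T_\delta^2\|\hat u\|^2+c\|\tilde\chi\|^2. \tag{22}$$

Because $\bar C\bar B=I$, the function $\bar C\tilde\chi$ is the integral from $t_k$ of $\psi+\bar C\bar A\chi-\bar C\bar E\tilde\chi$. Moreover,
$$2\hat u^\top\psi=|\hat v|^2-|\hat u|^2-|\psi|^2$$
and
$$2\int_{t_k}^t\Big(\int_{t_k}^\tau\psi\Big)^{\!\top}\psi(\tau)\,d\tau=\Big|\int_{t_k}^t\psi\Big|^2\le T\|\psi\|^2.$$
Consequently,
$$2\int_{t_k}^ty^\top\psi\le T_\delta(\|\hat v\|^2-\|\hat u\|^2)-\delta T\|\psi\|^2+cT(\|\chi\|+\|\tilde\chi\|)\|\psi\|. \tag{23}$$

Put $\rho_1=(1-2\bar\eta T)^{1/2}$. Integrating (21) and using (20), (22) and (23), we get
$$\begin{aligned}V(t)-V(t_k)\le{}&T_\delta(\|\hat v\|^2-\rho_1^2\|\hat u\|^2)-2\epsilon\|\chi\|^2-\delta T\|\psi\|^2\\&+cT\|\chi\|^2+cT\|\chi\|\|\psi\|+cT^2\|\psi\|^2.\end{aligned}$$
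The cross term is at most $\frac{\delta T}2\|\psi\|^2+\frac{c^2T}{2\delta}\|\chi\|^2$. Hence there is a $T_0>0$ such that, for $T\le T_0$,
$$V(t)-V(t_k)+\epsilon\|\chi\|^2\le T_\delta(\|\hat v\|^2-\rho_1^2\|\hat u\|^2). \tag{24}$$

Second, we combine the followers. Since $\rho_1>\rho\ge r(W)$, the vectors
$$a=(\rho_1I-W)^{-1}\mathbf 1,\qquad b=(\rho_1I-W^\top)^{-1}\mathbf 1$$
are positive and satisfy $Wa\le\rho_1a$ and $W^\top b\le\rho_1b$. The Cauchy–Schwarz inequality gives $|\hat v_i|^2\le\rho_1a_i\sum_jw_{ij}|\hat u_j|^2/a_j$. With $\pi_i=b_i/a_i$, it follows that
$$\sum_i\pi_i|\hat v_i|^2\le\rho_1^2\sum_i\pi_i|\hat u_i|^2. \tag{25}$$

From now on, let $\chi=\mathrm{col}(\chi_1,\dots,\chi_N)$. For $\tau\ge t_*$, put $\Lambda(\tau)=\sup_{[\tau-T,\tau]}|\chi|$. The constants may now depend on $T$ and the graph, but not on $\tau$ or $t$. By Gronwall's inequality, $\chi$, $\hat u$ and $\hat v$ are bounded by $c\Lambda(\tau)$ on $[\tau,\tau+T]$.

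Each follower has a sampling instant in this interval. For $t\ge\tau+T$, add (24) over its successive intervals from that instant up to $t$. Extending the integrals back to $\tau$ costs at most $c\Lambda(\tau)^2$. Multiply by $\pi_i$, sum over $i$, and use (25). Together with the bound on $[\tau,\tau+T]$, this gives
$$|\chi(t)|^2+\int_\tau^t|\chi|^2\le c_1\Lambda(\tau)^2,\qquad t\ge\tau. \tag{26}$$

Finally, (19) and (26) show that $\chi$ is Lipschitz on $[\tau,\infty)$ with constant $c\Lambda(\tau)$. Among the first $J$ consecutive intervals of length $T$ after $\tau$, there is one on which $\int|\chi|^2\le c_1\Lambda(\tau)^2/J$. For a large $J$ independent of $\tau$, the Lipschitz bound forces $|\chi|^2\le\Lambda(\tau)^2/(4c_1)$ on that interval. Applying (26) from its right end gives
$$\Lambda(\tau+(J+1)T)\le\Lambda(\tau)/2.$$
Thus $\chi$ decays exponentially, and so do $e_i$, $\hat u_i$, $u_i$ and $x_i-x_0$. $\square$

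The two preceding theorems yield the main result.

**Theorem 5.3:** Under Assumptions 2.1 and 2.2,
$$\lim_{\rho\uparrow1}\frac{T_a(\rho)}{\ln(1/\rho)}=\frac1\eta,\qquad \lim_{\rho\uparrow1}\frac{T_c(\rho)}{T_a(\rho)}=\frac\eta\alpha\ge\max\Big\{1,\frac h{m\alpha}\Big\}.$$
The last inequality is an equality if $A_+$ is cyclic, and in particular if $m=1$.

*Proof:* Since $T_a(\rho)\le T_c(\rho)\to0$, inequality (17) shows that the upper limit of $T_a(\rho)/\ln(1/\rho)$ is at most $1/\eta$. Theorem 5.2 gives
$$T_a(\rho)\ge\min\{T_0,\ (1-\rho^2)/(2\bar\eta)\}.$$
Hence the lower limit is at least $1/\bar\eta$ for every $\bar\eta>\eta$. The remaining statements follow from Theorem 4.1 and Lemma 3.1. $\square$

When all modes are unstable, (16) has a sufficient counterpart that is valid for every $\rho$.

**Theorem 5.4:** Under Assumptions 2.1 and 2.2, suppose $A=A_+$. Use (7) with $\hat B=B$ to choose coordinates in which $A+A^\top=BB^\top$. If $\gamma:=|\mathrm e^{AT}|<1/\rho$, then the law
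$$u_i(t)=\beta B^\top\mathrm e^{-A^\top(t-t_k^i)}e_i(t_k^i),\quad t\in[t_k^i,t_{k+1}^i),\qquad\beta=\frac{\gamma^2}{\gamma^2-1},$$
solves Problem 2.1 in the independent clock case.

*Proof:* Drop $i$, take $t_k=0$ and $t\le t_{k+1}$, and let $\|\cdot\|$ be the norm of $L^2(0,t)$. Put
$$\Sigma=\int_0^t\mathrm e^{-A\tau}BB^\top\mathrm e^{-A^\top\tau}d\tau=I-\mathrm e^{-At}\mathrm e^{-A^\top t}.$$
Since $\Sigma$ increases with $t$ and $t\le T$, we have $\Sigma\le I/\beta$. By (3),
$$\mathrm e^{-At}e(t)=(I-\beta\Sigma)e(0)+\int_0^t\mathrm e^{-A\tau}Bv\,d\tau.$$
The right side is the image of the pair $\big((I-\beta\Sigma)^{1/2}e(0),\ \gamma\beta^{-1/2}v\big)$ under an operator $\mathcal M$ with
$$\mathcal M\mathcal M^*=I-\beta\Sigma+\beta\gamma^{-2}\Sigma=I-\Sigma.$$
Hence $\mathrm e^{At}\mathcal M$ has norm one. Since $\|u\|^2=\beta^2e(0)^\top\Sigma e(0)$, we obtain
$$|e(t)|^2-|e(0)|^2\le\beta^{-1}(\gamma^2\|v\|^2-\|u\|^2).$$
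Sum these inequalities as in the proof of Theorem 5.2, with $e$ in place of $\chi$ and $\rho<\rho_1<1/\gamma$. For the whole network, this gives $|e(t)|^2+\int_\tau^t|u|^2\le c\Lambda(\tau)^2$.

It remains to bound $\int|e|^2$. The prediction $\hat e_i=\mathrm e^{-A^\top(t-t_k^i)}e_i(t_k^i)$ agrees with $e_i$ at $t_k^i$ and satisfies $\dot{\hat e}_i=A\hat e_i-Bu_i/\beta$. Thus, on each sampling interval, $e_i-\hat e_i$ has $L^2$ norm at most $c(\|u_i\|+\|v_i\|)$. The same holds for $B^\top e_i$, because $B^\top\hat e_i=u_i/\beta$. Finally,
$$\dot e_i=-A^\top e_i+B(B^\top e_i+v_i-u_i),$$
and $-A^\top$ is Hurwitz. Therefore (26) holds for $e$, and exponential decay follows as before. $\square$

**Remark 5.1:** If $m=1$, every element of $\mathcal A$ attains (6), so we may take $\hat B=B$ and constant filters in Lemma 3.2. Then (18) reduces to
$$u_i=\frac{B^\top P\,e_i(t_k^i)}{T_\delta\,B^\top PB}.$$
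Thus, for single-input agents, a static Riccati gain of the type used in [10] is asymptotically optimal among all laws (4)–(5) without a common clock. With a common clock, the limit is asymptotically larger by the factor $h/\alpha$.

**Remark 5.2:** Suppose each follower also has $p$ stable first-order filter states, driven by inputs of its choice, whose weighted relative values are sampled together with $e_i$. This replaces $(A,B)$ by $(\mathrm{diag}(A,-I_p),\mathrm{diag}(B,I_p))$. For cyclic $A_+$, Theorem 5.3 shows that such exchanged variables asymptotically replace the common clock if and only if $m+p\ge h/\alpha$.

**Remark 5.3:** Several ingredients have precedents. Averaging over time shifts is a classical way to compare time-varying and time-invariant controllers [21]. It does not suffice here, since the averaged response of one follower need not contain any delay. The network of Lemma 3.4 first accumulates the delay $(\nu-1)T$ along synchronized chains and only then averages. Lemma 3.3 combines the Nevanlinna–Pick argument with frequency-dependent scaling, as in spectral interpolation [22]. Distributing instability among several inputs appears in networked stabilization [23]. Theorem 5.4 is in the spirit of the $H_\infty$ design under intermittent sampling in [24].

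## VI. An Example

Consider agents with
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
and let $\rho=0.99$. Here $\alpha=1$ and $\eta=h=2$.

### A. Common Clock Case

Theorem 4.1 gives $T_c=0.01005\ldots$. For instance, the law of Section IV with $T=0.01$ and $\ell=0.01004$ achieves consensus on every graph in $\mathbb G_{0.99}$.

### B. Independent Clock Case

Every $\hat A\in\mathcal A$ has determinant one, and its symmetric part has the eigenvalues $2$ and $0$. It is therefore orthogonally similar to $\begin{bmatrix}2&1\\-1&0\end{bmatrix}$. Hence
$$\ln|\mathrm e^{\hat At}|=t+\operatorname{arsinh}t,\qquad t\ge0.$$

Theorem 5.4 applies with $T=0.00502$. On the other hand, for $T\ge0.00521$,
$$29T+\operatorname{arsinh}(29T)>0.3016>30\ln(1/0.99),$$
so (16) fails for $\nu=30$. Therefore
$$0.00502\le T_a(0.99)\le0.00521,$$
which is within four percent of the asymptotic value $\ln(1/\rho)/2$.

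In particular, let all followers sample with the same period $0.006$. Then every law (4)–(5) fails for some graph in $\mathbb G_{0.99}$ and some offsets, although a common clock would permit the period $0.01$. For a controllable single-input Jordan block of order $n$ with a positive eigenvalue, the ratio $T_c/T_a$ tends to $n$ as $\rho\to1$.

## VII. Conclusion

We have compared two timing models for the sampled-data leader-following consensus of unstable linear agents, over the graph class $\mathbb G_\rho$ and the linear laws (4)–(5). With a common clock, the sampling limit is exactly $\ln(1/\rho)/\alpha$. Without one, it is asymptotic to $\ln(1/\rho)/\eta$ as $\rho\to1$, and $\eta=\max\{\alpha,h/m\}$ when the unstable part is cyclic.

The exact value of $T_a(\rho)$ for a fixed $\rho$ is not determined here. Neither are the corresponding limits for undirected or switching graphs, for nonlinear laws, or for time-varying laws that violate (5).

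## References

[1] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] W. Ni and D. Cheng, "Leader-following consensus of multi-agent systems under fixed and switching topologies," *Syst. Control Lett.*, vol. 59, 2010.

[4] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[5] F. Xiao and L. Wang, "Asynchronous consensus in continuous-time multi-agent systems with switching topology and time-varying delays," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] Y. Gao and L. Wang, "Sampled-data based consensus of continuous-time multi-agent systems with time-varying topology," *IEEE Trans. Autom. Control*, vol. 56, 2011.

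[7] F. Xiao, Y. Shi, and W. Ren, "Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays," arXiv:1710.02014, 2017.

[8] T. Ménard et al., "Leader-following consensus for multi-agent systems with nonlinear dynamics subject to additive bounded disturbances and asynchronously sampled outputs (long version)," arXiv:2007.00921, 2020.

[9] W. Liu and J. Huang, "Leader-following consensus for linear multi-agent systems via asynchronous sampled-data control," *IEEE Trans. Autom. Control*, DOI: 10.1109/TAC.2019.2948256.

[10] W. Liu and J. Huang, "An updated version of 'Leader-following consensus for linear multi-agent systems via asynchronous sampled-data control'," arXiv:2006.14361, 2020.

[11] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

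[12] G. Gu, L. Marinovici, and F. L. Lewis, "Consensusability of discrete-time dynamic multiagent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[13] K. Hengster-Movric, K. You, F. L. Lewis, and L. Xie, "Synchronization of discrete-time multi-agent systems on graphs using Riccati design," *Automatica*, vol. 49, 2013.

[14] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[15] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[16] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *Amer. J. Math.*, vol. 76, 1954.

[17] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[18] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

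[19] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[20] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976, ch. IV, sec. 3.

[21] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[22] H. Bercovici, C. Foias, and A. Tannenbaum, "A spectral commutant lifting theorem," *Trans. Amer. Math. Soc.*, vol. 325, 1991.

[23] L. Qiu, G. Gu, and W. Chen, "Stabilization of networked multi-input systems with channel resource allocation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[24] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," *IEEE Trans. Autom. Control*, vol. 62, 2017.
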